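# The high-dimensional partial linear model up to the optimal sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller and van de Geer showed that a Lasso penalty combined with a smoothness penalty estimates the linear part of a partial linear model at the oracle rate, provided the sparsity is $O(\sqrt{n/\log p})$. We prove their inequality, for their estimator, up to sparsity of order $n/\{\log p\,\log(en/\log p)\}$. With suitable tuning, the oracle rate needs no entropy bound, no smoothness of $\mathbb E[x|z]$ and no upper eigenvalue bound. The second logarithm is a real obstruction for this estimator, and we find the order of its worst-case $\ell_1$-error beyond it. A slightly curved penalty, combined with averaging, removes the obstruction. It gives the oracle rate with high probability up to sparsity of order $n/\log p$, a range that no estimator can extend.

## 1 Introduction

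In the partial linear model $y=x\beta^0+g^0(z)+e$, the vector $\beta^0\in\mathbb R^p$ is the target and $g^0$ is a nuisance function. Suppose that $p$ exceeds the sample size $n$ and that $\beta^0$ has $s_0$ non-zero entries. The benchmark is the accuracy available when $g^0$ is known: $s_0\log p/n$ in squared prediction error and $s_0\sqrt{\log p/n}$ in $\ell_1$-error.

Müller and van de Geer (2015), cited below as MvdG, reach this benchmark for covariates with bounded entries (their Theorem 3.2, in the numbering of the arXiv version). They require an entropy bound for the nuisance class, smoothness of each $\mathbb E[x_j|z]$, two eigenvalue bounds, and $s_0\lesssim\sqrt{n/\log p}$.

Later work keeps restrictions of these kinds. Yu, Levine and Cheng (2019) treat additive nuisance functions and sub-Gaussian covariate vectors under the same sparsity restriction. Zhu (2017) first estimates each $\mathbb E[x_j|z]$ within a prescribed function class. Lv and Lian (2017) use kernels with polynomially decaying eigenvalues. Han, Ren and Zhu (2017) relax the sample size requirement to
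$$n\gtrsim s_0^{4/3}(\log p)^{1/3}\vee s_0(\log p)^2\vee(\log p)^3,$$
for scalar $z$, a sub-Gaussian vector $x$ and a smooth conditional density of $z$ given $x$.

A vector with bounded entries need not be sub-Gaussian uniformly in $p$, and this causes difficulties even without a nuisance function. The restricted eigenvalue bound of Rudelson and Zhou (2013) loses three logarithms. For sampled Fourier and Hadamard matrices, Burstein, Iosevich and Krause (2026) reduce the loss to one. Candès and Plan (2011) allow $n\asymp s_0\log p$ for isotropic designs, with a polylogarithmic factor in the error. Kueng and Gross (2014) treat noiseless anisotropic designs, with a dependence on the condition number. The multistage method of Juditsky, Kulunchakov and Tsyntseus (2020) takes as inputs bounds on the sparsity, the smallest eigenvalue and the initial error, and its risk bound retains a term involving the initial error.

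This paper determines the range of sparsity in which the benchmark can be reached in the partial linear model. Theorem 3.1 extends the inequality of MvdG and removes three of their assumptions. Theorem 3.2 reaches the optimal range with a modified estimator. Theorem 3.3 shows that a modification is necessary under our conditions.

Several tools are borrowed.

- Undersmoothing to reduce the bias of partial splines goes back to Rice (1986).
- Running one entropy potential through all scales, as in Lemma 5.2, is the device of Burstein, Iosevich and Krause (2026). We adapt it to general bounded designs with a Hilbert space component.
- Lemma 5.4 is a version of the golfing scheme of Gross (2011).
- Strictly convex substitutes for the $\ell_1$-penalty appear in Koltchinskii (2009). Our averaging is an online-to-batch conversion as in Cesa-Bianchi, Conconi and Gentile (2004).
- The counterexample uses unobserved atoms, as in Auer and Ortner (2007) and Grønlund et al. (2019).

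Section 2 gives the model, the estimators and the conditions. Section 3 states the results, Section 4 concludes, and Section 5 contains the proofs.

## 2 Notation and model assumptions

### 2.1 Notation

Let $S_0$ be the support of $\beta^0$, of size $s_0\ge1$. For an index set $S$, the vector $\beta_S$ equals $\beta$ on $S$ and vanishes elsewhere. We write $Q$ for the law of $(x,z)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(Q)$. For a vector $a$, put $\|a\|_n^2=a^Ta/n$. Inside empirical norms, a function stands for its vector of values at the sample points. Define
$$L=\log(2p),\qquad \ell=\log(en/L),\qquad \lambda_0=\sqrt{L/n}.$$
We assume $1\le L\le n\le p$ throughout, so that $1\le\ell\le2L$.

### 2.2 Model description

We observe $n$ independent copies $(x_i,z_i,y_i)$ of $(x,z,y)$. Here $x\in\mathbb R^p$ is a row vector and $z$ takes values in an arbitrary measurable space. In matrix form,
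$$Y=X\beta^0+g^0(Z)+E .$$
The function $g^0$ belongs to a linear space $\mathcal G$ of square integrable functions, equipped with a semi-inner product $J(\cdot,\cdot)$ and its seminorm $J(\cdot)$. Put $\|g\|_{\mathcal G}^2=\|g\|^2+J^2(g)$. To settle existence and measurability, we take $\mathcal G$ complete and separable in this norm. Finally, let
$$h(z)=\mathbb E[x|z],\qquad \tilde x=x-h(z),\qquad \tilde X=X-h(Z),\qquad f^0=x\beta^0+g^0 .$$

### 2.3 Estimators and model assumptions

The estimator of MvdG is
$$(\hat\beta,\hat g)\in\arg\min_{\beta,g}\Big\{\|Y-X\beta-g\|_n^2+\lambda\|\beta\|_1+\mu^2J^2(g)\Big\}.\tag{1}$$

Our second estimator replaces $\lambda|t|$ by the convex function
$$\rho_\lambda(t)=\lambda\int_0^{|t|}\min\Big\{2,\ 1+\frac{\log(1+pu/\lambda)}{2L}\Big\}\,du,$$
which lies between $\lambda|t|$ and $2\lambda|t|$. Let $n_0=\lceil n/2\rceil$. For $n_0\le m\le n$, let $(\hat\beta^m,\hat g^m)$ be a minimiser, chosen from the first $m$ observations, of
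$$M_m(\beta,g)=\frac1n\sum_{i=1}^m\big(y_i-x_i\beta-g(z_i)\big)^2+\sum_{j=1}^p\rho_\lambda(\beta_j)+\mu^2J^2(g).$$
Set
$$\bar\beta=\frac1{n-n_0}\sum_{m=n_0}^{n-1}\hat\beta^m.\tag{2}$$
Thus $\bar\beta$ is an average of solutions of convex problems, with the same two tuning parameters as (1).

**Condition 2.1 (Error condition).** $\mathbb E[\exp(te)|x,z]\le\exp(t^2/2)$ for all real $t$.

This covers the standard Gaussian errors of MvdG and allows heteroscedasticity.

**Condition 2.2 (Design condition).** All entries of $x$ are bounded in absolute value by a constant $K\ge1$.

This is Condition 2.2 of MvdG.

**Condition 2.3 (Eigenvalue condition).** For some $\Lambda>0$, we have $\|\tilde x\beta\|\ge\Lambda\|\beta_{S_0}\|_2$ for all $\beta\in\mathbb R^p$.

One may take for $\Lambda^2$ the smallest eigenvalue of $\mathbb E\tilde x^T\tilde x$, which MvdG assume to be positive. No largest eigenvalue is restricted.

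**Condition 2.4 (Penalty condition).** $\|g\|_\infty\le K\|g\|_{\mathcal G}$ for all $g\in\mathcal G$.

This follows from Condition 2.5 of MvdG. It means that $g(z)=\langle k_z,g\rangle_{\mathcal G}$ for elements $k_z$ with $\|k_z\|_{\mathcal G}\le K$. It holds with $K=1$ when $J$ is the norm of a reproducing kernel bounded by one, whatever the dimension of $z$ and the eigenvalues of the kernel.

## 3 Results

Define the effective sparsity
$$s_*=\frac{s_0}{\Lambda^2}+\frac{\mu^2J^2(g^0)}{\lambda^2}.$$
The constants $C_0$ and $C$ depend only on $K$, and $c>0$ denotes a universal constant. In all upper bounds the tuning parameters satisfy
$$\lambda\ge C_0\lambda_0,\qquad\mu\ge C_0\lambda_0.\tag{3}$$

**Theorem 3.1.** *Assume Conditions 2.1–2.4, (3) and $C_0s_*L\ell\le n$. With probability at least $1-C/p^2$, every solution of (1) satisfies*
$$\max\Big\{\|\tilde X(\hat\beta-\beta^0)\|_n^2,\ \|\tilde x(\hat\beta-\beta^0)\|^2\Big\}+\frac\lambda4\|\hat\beta-\beta^0\|_1\le\frac{s_0\lambda^2}{\Lambda^2}+4\mu^2J^2(g^0).$$
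*The last term can be omitted if, in addition, each $h_j$ lies in $\mathcal G$ with $J(h_j)\le J_h$ and*
$$\mu^2J(g^0)\{J(g^0)+J_h\}\le\lambda/C_0.\tag{4}$$

**Remark 3.1.** Without its last term, this gives the inequality of MvdG with the same constants. Their hypotheses, with their constants $\delta_0$ and $\delta_T$ small, imply (4), the bound on $\lambda$ in (3), and $s_*\lambda\le\delta_0$. Since $\ell\le2/\lambda_0$, they also imply $C_0s_*L\ell\le n$. A lower bound on $\mu$ of the form (3) enters their proof through their Lemma 6.9.

**Theorem 3.2.** *Assume Conditions 2.1–2.4, (3) and $C_0s_*L\le n$. With probability at least $1-C/p^2$, the estimator (2) satisfies*
$$\|\tilde x(\bar\beta-\beta^0)\|^2+\lambda\|\bar\beta-\beta^0\|_1\le C\Big\{\frac{s_0\lambda^2}{\Lambda^2}+\mu^2J^2(g^0)\Big\}.$$

**Asymptotics.** Take $\mu=\lambda=C_0\lambda_0$. This choice does not use $s_0$, $\Lambda$, $J(g^0)$ or a smoothness index. It gives $s_*=s_0/\Lambda^2+J^2(g^0)$, so the nuisance function costs no more than about $J^2(g^0)$ further active variables. Suppose $1/\Lambda=O(1)$ and $J^2(g^0)=O(s_0)$. Then, for arbitrary measurable $h$, the oracle rates hold in the following ranges.

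| Result | Estimator | Range of $s_0$, up to a small constant |
|---|---|---|
| Theorem 3.1 | (1) | $n/(L\ell)$ |
| Theorem 3.2 | (2) | $n/L$ |

The range in MvdG is $\sqrt{n/L}$. If $\Lambda^2$ is the smallest eigenvalue of $\mathbb E\tilde x^T\tilde x$, the squared $\ell_2$-error is also $O(s_0L/n)$ in both cases.

The next theorem describes estimator (1) between the two ranges.

**Theorem 3.3.** *(i) Under the assumptions of Theorem 3.2, with probability at least $1-C/p^2$, every solution of (1) satisfies*
$$\|\hat\beta-\beta^0\|_1\le Cs_*\lambda\sqrt{1+s_*L\ell/n}.$$

*(ii) Let $n\to\infty$ with $n^2\le p\le\exp(n^{1/40})$, $s_0L/n\to0$ and $s_0L\ell/n\to\infty$, and let $\lambda_0\le\lambda\le1$. There are models with $\mathcal G=\{0\}$ and standard Gaussian errors, satisfying Conditions 2.1–2.4 with $K=4$ and $\Lambda=c$, in which with probability tending to one every solution of (1) satisfies*
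$$\|\hat\beta-\beta^0\|_1\ge cs_0\lambda\sqrt{s_0L\ell/n}.$$
*If $\lambda\ge n^{-1/3}$, the models can be chosen so that the smallest eigenvalue of $\mathbb E\tilde x^T\tilde x$ is at least $c$.*

**Remark 3.2.** Rescaling $Y$ in the last case gives an example with $\lambda=C_0\lambda_0$, smallest eigenvalue bounded below, and Gaussian errors of variance less than one. Such errors satisfy Condition 2.1.

**Remark 3.3 (Optimality of Theorem 3.2).** A standard argument, as in Verzelen (2012), shows that neither the rate nor the range can be improved. Let $x$ consist of independent signs, independent of $z$. Let $g^0=0$, let the errors be standard Gaussian, and let $s_0\le\sqrt p$ with $p$ large.

By the Varshamov–Gilbert bound, there are at least $\exp(cs_0L)$ binary vectors $v$ with $s_0$ ones and mutual $\ell_1$-distances at least $s_0/2$. Draw $\beta^0=av$ with $v$ uniform among them. The mutual information between $v$ and the data is at most $(n/2)\log(1+a^2s_0)$. Choose $a$ so that this equals $cs_0L/4$. By Fano's inequality, any estimator has, with probability at least $1/2$, an $\ell_1$-error of at least
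$$\frac{as_0}4=\frac14\sqrt{s_0\big(e^{cs_0L/(2n)}-1\big)}.$$
This is always at least a constant times $s_0\lambda_0$, and it is of larger order when $s_0L/n\to\infty$.

## 4 Conclusions

For the linear part to be estimated at the oracle rate, it suffices that the smoothness penalty and the $L_2$-norm together control the supremum norm. Entropy bounds and smoothness of $\mathbb E[x|z]$ can be dropped. Under Conditions 2.1–2.4, and for $p$ as in Theorem 3.3(ii), the sparsity threshold is $n/(L\ell)$ for the doubly penalised Lasso and $n/L$ for the estimation problem itself.

The results have three limitations. The choice $\mu=\lambda$ is made for $\beta^0$ and will usually undersmooth $g^0$. Theorem 3.2 concerns the out-of-sample prediction error. Finally, we do not decide whether (1) can fail below sparsity $n/L$ when unit-variance Gaussian errors, a smallest eigenvalue bounded below and $\lambda\asymp\lambda_0$ are imposed together.

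## 5 Proofs

### 5.1 Sketch of proofs

We first work on the intersection of three events. On $\mathcal T_1$, empirical and theoretical norms are comparable, at the price of the factor $\ell$. On $\mathcal T_2$, one fixed linear functional is controlled without that factor. On $\mathcal T_3$, the noise is controlled. These events give Theorems 3.1 and 3.3(i).

For Theorem 3.2 we apply $\mathcal T_2$ to evaluation at a new observation. Together with the curvature of $\rho_\lambda$, this shows that one more observation changes the fit very little. The prediction errors can then be summed by telescoping.

Write $S=S_0$ and $s=s_0$. In Sections 5.2–5.6 the assumptions of Theorem 3.2 are in force. Constants $C,C_1,C_2,C_3$ depend only on $K$, and $C_0$ is chosen large after them. We often use
$$\Lambda\le K,\qquad s_*\ge K^{-2},\qquad \sqrt{s_*}\,\lambda_0\le C_0^{-1/2}.$$

### 5.2 The results under empirical process conditions

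Equip $\mathbb R^n\times\mathcal G$ with the seminorm $|(a,g)|^2=\|a\|_n^2+\mu^2J^2(g)$. Let $\Pi$ be the orthogonal projection onto $\{(g(Z),g):g\in\mathcal G\}$. It exists because on this subspace the squared seminorm is $\mu^2\|g\|_{\mathcal G}^2$ plus a compact quadratic form, by Condition 2.4. Then
$$\|a\|_W^2:=\min_g\{\|a-g\|_n^2+\mu^2J^2(g)\}=|(I-\Pi)(a,0)|^2=a^TWa/n$$
for a symmetric matrix $0\preceq W\preceq I$ depending only on $Z$. Write $\langle a,b\rangle_W=a^TWb/n$. Note that $\|g\|_W\le\mu J(g)$ for $g\in\mathcal G$.

We regard $f=x\beta+g$ as the pair $(\beta,g)$ and put
$$\Omega(f)=\|\beta_{S^c}\|_1+J(g),\qquad\tau(f)=\|f\|_n+\lambda_0\Omega(f).$$
By orthogonality, $\|f\|\ge\|\tilde x\beta\|\ge\Lambda\|\beta_S\|_2$. Hence for each $u$ supported on $S$ there is $v_u\in L_2(Q)$, linear in $u$, such that
$$u^T\beta=\langle v_u,f\rangle\ \text{ for all } f,\qquad\|v_u\|\le\|u\|_2/\Lambda .$$

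Let $\mathcal T_1$ be the event that
$$\big|\|f\|_n^2-\|f\|^2\big|\le0.01\|f\|^2+C_1\lambda_0^2\big(\ell\|\beta_{S^c}\|_1^2+J^2(g)\big)$$
for all $f=x\beta+g$, and also for all $f=\tilde x\beta$ with $g=0$.

For $v\in L_2(Q)$, let $\mathcal T_2(v)$ be the event that $|\langle v,f\rangle|\le C_2\|v\|\tau(f)$ for all $f=x\beta+g$.

Let $\mathcal T_3$ be the event that
$$|\langle E,X\beta\rangle_W|\le C_3\lambda_0\big(\sqrt s\|X\beta\|_W+\|\beta_{S^c}\|_1\big)\quad\text{for all }\beta,$$
$$E^T(I-W)E\le C_3\{\operatorname{tr}(I-W)+L\},\qquad\max_j|\langle g^0,\tilde X_j\rangle_W|\le C_3\lambda_0\mu J(g^0).$$

For a given $\beta$, choose $g$ such that $\|X\beta\|_W^2=\|x\beta+g\|_n^2+\mu^2J^2(g)$. Since $\mu\ge C_0\lambda_0$, on $\mathcal T_1$ and $\mathcal T_2(v_u)$ respectively we obtain
$$0.99\|\tilde x\beta\|^2\le\|X\beta\|_W^2+C_1\lambda_0^2\ell\|\beta_{S^c}\|_1^2,\tag{5}$$
$$|u^T\beta|\le C\Lambda^{-1}\|u\|_2\big(\|X\beta\|_W+\lambda_0\|\beta_{S^c}\|_1\big).\tag{6}$$

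**Lemma 5.1.** *Let $\rho$ be convex and $4\lambda$-Lipschitz, with $\rho(0)=0$ and $\rho(t)\ge\lambda|t|$. Fix $u$ supported on $S$ with $u_j\in\partial\rho(\beta_j^0)$ for $j\in S$. Let $\hat f=x\hat\beta+\hat g$ minimise*
$$M(\beta,g)=\|Y-X\beta-g\|_n^2+\sum_j\rho(\beta_j)+\mu^2J^2(g),$$
*and put $\Delta=\hat\beta-\beta^0$. On $\mathcal T=\mathcal T_1\cap\mathcal T_2(v_u)\cap\mathcal T_3$,*

*(a) $\|X\Delta\|_W^2+\lambda\|\Delta_{S^c}\|_1\le Cs_*\lambda^2$;*

*(b) $\|\tilde x\Delta\|^2\le Cs_*\lambda^2(1+s_*L\ell/n)$;*

*(c) $M(\beta^0,g^0)-\min M+\|\hat f-f^0\|_n^2+\mu^2J^2(\hat g-g^0)\le C(s_*\lambda^2+1/L)$.*

*Proof.* Let $F=\min M-\min_gM(\beta^0,g)\le0$. Minimising over $g$ and using the subgradient $u$ gives
$$F\ge\|X\Delta\|_W^2-2\langle E+g^0,X\Delta\rangle_W+u^T\Delta+\lambda\|\Delta_{S^c}\|_1 .$$
Bound the noise by $\mathcal T_3$, the term with $g^0$ by $2\mu J(g^0)\|X\Delta\|_W$, and $u^T\Delta$ by (6) with $\|u\|_2\le4\lambda\sqrt s$. For large $C_0$,
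$$F\ge\|X\Delta\|_W^2-C\sqrt{s_*}\lambda\|X\Delta\|_W+\tfrac\lambda2\|\Delta_{S^c}\|_1\ge\tfrac12\|X\Delta\|_W^2+\tfrac\lambda2\|\Delta_{S^c}\|_1-Cs_*\lambda^2 .$$
This proves (a) and $-F\le Cs_*\lambda^2$. Part (b) follows from (5).

For (c), put $\gamma=\hat g-g^0$ and $\zeta=(E,-g^0)$. The quadratic part of $M(\hat\beta,\hat g)$ is $|\zeta-(X\Delta+\gamma(Z),\gamma)|^2$. Optimality of $\hat g$ gives $\Pi(X\Delta+\gamma(Z),\gamma)=\Pi\zeta$. Hence
$$\|\hat f-f^0\|_n^2+\mu^2J^2(\gamma)=\|X\Delta\|_W^2+|\Pi\zeta|^2,\qquad M(\beta^0,g^0)-\min M=|\Pi\zeta|^2-F.$$
Moreover $|\Pi\zeta|^2\le2E^T(I-W)E/n+2\mu^2J^2(g^0)$. On $\mathcal T_1$, Condition 2.4 gives $\|g\|_\infty^2\le C\{\|g\|_n^2+J^2(g)\}$. Therefore
$$(I-W)_{ii}=\sup_g\frac{g(z_i)^2}{n\|g\|_n^2+n\mu^2J^2(g)}\le\frac CL .$$
So $E^T(I-W)E/n\le C(1/L+\lambda_0^2)$ on $\mathcal T$, and (c) follows. ∎

### 5.3 The set $\mathcal T_1$

**Lemma 5.2.** *Let $\omega_1,\dots,\omega_n$ be i.i.d. Let $\psi_1,\dots,\psi_p$ be functions bounded by one, and let $\phi$ take values in the unit ball of a separable Hilbert space $\mathcal H$. With probability at least $1-p^{-4}$, all functions $f=\sum_j\beta_j\psi_j+\langle\theta,\phi\rangle_{\mathcal H}$ satisfy*
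$$\big|\|f\|_n^2-\|f\|^2\big|\le0.005\|f\|^2+C\lambda_0^2\big(\ell\|\beta\|_1^2+\|\theta\|_{\mathcal H}^2\big).$$

*Proof.* By homogeneity, assume $\ell\|\beta\|_1^2+\|\theta\|_{\mathcal H}^2=1$. Then $|f|\le2$. Put $b=\ell^{-1/2}$ and $\psi_{p+j}=-\psi_j$. There is a probability vector $w$ with $\sum_{j\le p}\beta_j\psi_j=b\sum_{j\le2p}w_j\psi_j$. Add an independent sample $\omega_{n+1},\dots,\omega_{2n}$, and let $P_n,P_n'$ be the two empirical measures.

*Step 1: approximation on the $2n$ points.* For $a\in\mathbb R^{2n}$, define a probability vector $q_a$, an element $\theta_a$ and a function $f_a$ by
$$q_a(j)\propto\exp\Big(b^{-1}\sum_ia_i\psi_j(\omega_i)\Big),\qquad\theta_a=\sum_ia_i\phi(\omega_i),\qquad f_a=b\sum_jq_a(j)\psi_j+\langle\theta_a,\phi\rangle_{\mathcal H}.$$
The potential $D(a)=b^2\,\mathrm{KL}(w\|q_a)+\frac12\|\theta-\theta_a\|_{\mathcal H}^2$ is non-negative, and $\ell D(0)\le L+\ell/2\le2L$. By Hoeffding's lemma, adding $t$ to $a_i$ increases $D$ by at most
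$$-t\,(f-f_a)(\omega_i)+t^2 .$$

Start at $a=0$ and run stages $k=0,1,\dots$. In stage $k$, as long as $|(f-f_a)(\omega_i)|>2^{1-k}$ for some $i$, change $a_i$ by $2^{-k}$ times the sign of this difference. Each step lowers $D$ by at least $4^{-k}$. So stage $k$ ends at a point $a^k=\sum_{j\le k}2^{-j}u_j$, with $u_j\in\mathbb Z^{2n}$, and
$$\max_i|(f-f_{a^k})(\omega_i)|\le2^{1-k},\qquad\ell\sum_j4^{-j}\|u_j\|_1\le2L .$$
Define $\kappa_k=\ell\sum_{j\le k}\|u_j\|_1+12(k+1)L$. Then $\sum_k4^{-k}\kappa_k\le24L$.

*Step 2: a union bound.* Fix the $2n$ points and exchange each pair $\omega_i,\omega_{n+i}$ between the samples, independently with probability $1/2$. This preserves the joint law. Any sequence $(u_0,\dots,u_k)$ determines at most $2n+1$ sets $A=\{i:|f_{a^k}(\omega_i)|>t\}$. Fix $\delta\in(0,1/2)$. For each such set, Hoeffding's inequality gives, except with probability $2e^{-\kappa_k}$,
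$$|P_nA-P_n'A|\le\frac{\sqrt{2|A|\kappa_k}}n\le\delta(P_nA+P_n'A)+\frac{\kappa_k}{2\delta n}.\tag{7}$$
Since $e^{-\ell}=L/(en)$,
$$\sum_{u\in\mathbb Z^{2n}}e^{-\ell\|u\|_1}=\Big(1+\frac{2e^{-\ell}}{1-e^{-\ell}}\Big)^{2n}\le e^{3L}.$$
Thus (7) holds for all $k$, all sequences and all $t$, except with probability at most $2(2n+1)\sum_ke^{-9(k+1)L}\le8(2p)^{-8}$.

*Step 3: integration.* For $t\in(0,2]$, let $k(t)$ be the least $k$ with $2^{1-k}\le\delta t$. Then $t<2^{2-k(t)}/\delta$. By Step 1 and (7),
$$(1-\delta)P_n\{|f|>(1+\delta)t\}\le(1+\delta)P_n'\{|f|>(1-\delta)t\}+\frac{\kappa_{k(t)}}{2\delta n}.$$
Integrating against $2t\,dt$ and using $\sum_k4^{-k}\kappa_k\le24L$ yields
$$P_nf^2\le\Big(\frac{1+\delta}{1-\delta}\Big)^3P_n'f^2+C\delta^{-3}\lambda_0^2 .$$
The same holds with $P_n$ and $P_n'$ interchanged.

For any $f$ selected using only the first sample, Chebyshev's inequality gives $|P_n'f^2-\|f\|^2|\le\delta\|f\|^2+2/(\delta n)$ with conditional probability at least $1/2$. Take $\delta$ to be a small universal constant, and the constant in the lemma large. A violation of the lemma then leads, with conditional probability at least $1/2$, to a violation of one of the two-sample inequalities. Its probability is therefore at most $16(2p)^{-8}\le p^{-4}$. ∎

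**Lemma 5.3.** $\mathbb P(\mathcal T_1^c)\le2p^{-4}$.

*Proof.* Apply Lemma 5.2 with $\psi_j$ equal to the $j$th entry of $x/K$, with coefficients $K\beta_{S^c}$, and with
$$\phi=\frac{(x_S/\sqrt s,\ k_z)}{\sqrt2K},\qquad\theta=\sqrt2K(\sqrt s\,\beta_S,\ g).$$
We have $s\|\beta_S\|_2^2\le s_*\|f\|^2$ and $\|g\|\le\|f\|+K\|\beta\|_1$. Hence
$$\|\theta\|_{\mathcal H}^2\le C\{s_*\|f\|^2+\|\beta_{S^c}\|_1^2+J^2(g)\}.$$
For large $C_0$, the term $C\lambda_0^2s_*\|f\|^2$ is at most $0.005\|f\|^2$. The same argument applies to $\tilde x\beta$, with $2K$ in place of $K$. ∎

### 5.4 The set $\mathcal T_2(v)$

We need a decomposition of linear functionals. Given $r\in\mathbb R^p$ and $\gamma\in\mathcal G$, put $r'=r-\mathbb E[\gamma(z)x^T]$ and $v[r,\gamma]=\gamma+v_{r'_S}$. For every $f=x\beta+g$,
$$r^T\beta+\langle\gamma,g\rangle_{\mathcal G}=\langle v[r,\gamma],f\rangle+r'^T\beta_{S^c}+J(\gamma,g).$$
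Since $\|r-r'\|_\infty\le K\|\gamma\|_{\mathcal G}$, it follows that
$$\|v[r,\gamma]\|\le C\sqrt{s_*}\big(\|r_S\|_2/\sqrt s+\|\gamma\|_{\mathcal G}\big),\tag{8}$$
$$\big|r^T\beta+\langle\gamma,g\rangle_{\mathcal G}-\langle v[r,\gamma],f\rangle\big|\le C\big(\|r\|_\infty+\|\gamma\|_{\mathcal G}\big)\Omega(f).\tag{9}$$

We also use Talagrand's inequality in the following form (Bousquet, 2002). Consider a separable class of functions $\varphi$ with $|\varphi|\le B$ and $\|\varphi\|\le1$. Let $V=\sup_\varphi|(P_m-Q)\varphi|$, where $P_m$ is the empirical measure of $m$ observations. With probability at least $1-e^{-t}$,
$$V\le2\mathbb EV+C\big(\sqrt{t/m}+Bt/m\big).$$

**Lemma 5.4.** *For each fixed $v\in L_2(Q)$, $\mathbb P(\mathcal T_2(v)^c)\le Cp^{-4}$.*

*Proof. Step 1: one block.* Let $\|v\|=1$ and $t\ge1$, and take a block of $m$ observations. Put
$$\bar v=v\,1\{|v|\le\sqrt{m/t}\},\qquad r=\mathbb E[vx^T]-P_m(\bar vx^T),\qquad\gamma=\mathbb E[vk_z]-P_m(\bar vk_z).$$
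Then, for all $f$,
$$\langle v,f\rangle=P_m(\bar vf)+r^T\beta+\langle\gamma,g\rangle_{\mathcal G}.\tag{10}$$
With probability at least $1-4e^{-t}$,
$$P_m\bar v^2\le3,\qquad\|r\|_\infty\le C\sqrt{\frac{L+t}m},\qquad\frac{\|r_S\|_2}{\sqrt s}+\|\gamma\|_{\mathcal G}\le C\sqrt{\frac tm}.\tag{11}$$
The first bound follows from $\mathbb E\exp(tP_m\bar v^2)\le e^{(e-1)t}$. For the others, truncation contributes at most $K\mathbb E|v-\bar v|\le K\sqrt{t/m}$ to each norm. The centred part of $r$ has expected $\ell_\infty$-norm at most $C\sqrt{L/m}$, by symmetrisation and the sub-Gaussian maximal inequality. The centred parts of $r_S/\sqrt s$ and $\gamma$ have expected Hilbert norm at most $K/\sqrt m$. Talagrand's inequality with $B=\sqrt{m/t}$ now gives (11).

Call the block *successful* if (11) holds. For general $v$, use $v/\|v\|$ in this definition and rescale $\bar v,r,\gamma$. For $v=0$, every block is successful.

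*Step 2: iteration.* Extend the sample to an infinite i.i.d. sequence. For $0\le k\le k_*=\lfloor\log_2L\rfloor$, set
$$m_k=\lfloor2^{-k}n/3\rfloor\ge2^{-k}n/6,\qquad t_k=12\cdot2^{-k}L .$$
Start with $v^0=v$. At stage $k$, try fresh consecutive blocks of size $m_k$, with $t=t_k$, until one is successful for $v^k$. Then put $v^{k+1}=v[r,\gamma]$. By (8) and (11),
$$\|v^{k+1}\|\le C\sqrt{s_*}\lambda_0\|v^k\|\le\|v^k\|/2 .$$

Let $G_k$ be the number of failures at stage $k$. Given the past, an attempt fails with probability at most $4e^{-t_k}\le\exp(-10\cdot2^{-k}L)$. Consequently
$$\mathbb E\exp\Big(5L\sum_k2^{-k}G_k\Big)\le\prod_{k\le k_*}\big(1-e^{-5\cdot2^{-k}L}\big)^{-1}\le2 .$$
So $\sum_k2^{-k}G_k\le1$, except with probability $2e^{-5L}$. On this event the procedure uses $\sum_k(1+G_k)m_k\le n$ observations.

Every block then lies in the actual sample, so $P_{m_k}f^2\le6\cdot2^k\|f\|_n^2$. By (9)–(11),
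$$|\langle v^k-v^{k+1},f\rangle|\le C2^{k/2}\|v^k\|\tau(f)\le C2^{-k/2}\|v\|\tau(f).$$
Summing over $k$ gives $|\langle v,f\rangle|\le C\|v\|\tau(f)+\|v\|\|f\|/L$. On $\mathcal T_1$ we have $\|f\|\le C\sqrt\ell\,\tau(f)\le CL\tau(f)$, which completes the proof. ∎

### 5.5 The set $\mathcal T_3$

Under Condition 2.1, for any matrix $0\preceq A\preceq I$ depending only on the design,
$$\mathbb P\big(E^TAE>2\operatorname{tr}A+3t\big)\le e^{-t};\tag{12}$$
see Hsu, Kakade and Zhang (2012).

**Lemma 5.5.** $\mathbb P(\mathcal T_3^c)\le Cp^{-4}$.

*Proof.* We project out the active columns, as in Dalalyan, Hebiri and Lederer (2017). Let $H$ be the Euclidean projection onto the span of $\{W^{1/2}X_j:j\in S\}$. Then
$$|\langle E,X\beta\rangle_W|\le\|HW^{1/2}E\|_n\|X\beta\|_W+\max_j\frac{|E^TW^{1/2}(I-H)W^{1/2}X_j|}n\,\|\beta_{S^c}\|_1 .$$
By (12) with $t=4L$, we have $\|HW^{1/2}E\|_n^2\le C(s+L)/n\le Cs\lambda_0^2$. The maximum is at most $C\lambda_0$ by the sub-Gaussian tail bound, since each vector multiplying $E$ has Euclidean norm at most $K\sqrt n$.

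The second requirement in $\mathcal T_3$ is (12) with $A=I-W$. For the third, condition on $Z$. The entries of $\tilde X_j$ are then independent, centred and bounded by $2K$, while $\|Wg^0\|_n\le\mu J(g^0)$. Hoeffding's inequality and a union bound apply. ∎

*Proof of Theorem 3.3(i).* Apply Lemma 5.1 with $\rho(t)=\lambda|t|$. By Lemmas 5.3–5.5, $\mathbb P(\mathcal T^c)\le Cp^{-4}$. Now use parts (a) and (b) in
$$\|\Delta\|_1\le\sqrt{s_*}\,\|\tilde x\Delta\|+\|\Delta_{S^c}\|_1.\tag{13}$$
∎

*Proof of Theorem 3.1.* Work on the same event. Put
$$r=\lambda\sqrt s/\Lambda,\qquad a=\|\tilde x\Delta\|,\qquad A=\|X\Delta\|_W,\qquad B=\lambda\|\Delta_{S^c}\|_1,$$
so that $\lambda\|\Delta_S\|_1\le ra$. Lemma 5.1(a) and $C_0s_*L\ell\le n$ give $C_1\lambda_0^2\ell\|\Delta_{S^c}\|_1^2\le0.01B$. Hence
$$A^2\ge0.99a^2-0.01B,\qquad\|\tilde X\Delta\|_n^2\le1.01a^2+0.01B .$$
The vector $\hat\beta$ minimises $\|Y-X\beta\|_W^2+\lambda\|\beta\|_1$. Its first-order condition and $\mathcal T_3$ give
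$$2A^2+B\le ra+0.01(rA+B)+2|\langle g^0,X\Delta\rangle_W| .$$
In general the last term is at most $A^2/4+\chi$, where $\chi=4\mu^2J^2(g^0)$. Under (4), using $\lambda_0^2\le\lambda_0\le\lambda/C_0$,
$$|\langle g^0,X_j\rangle_W|\le\mu^2J(g^0)J_h+C_3\lambda_0\mu J(g^0)\le(1+C_3)\lambda/C_0 .$$
The last term is then at most $0.01(ra+B)$, and we set $\chi=0$. In both cases,
$$1.72a^2+0.96B\le1.01ra+0.005r^2+\chi .$$
The left side of the asserted inequality is therefore at most
$$1.01a^2+0.26B+0.25ra\le1.26ra-0.71a^2+0.005r^2+\chi\le r^2+\chi .$$
∎

### 5.6 The averaged estimator

*Proof of Theorem 3.2.* Write $\Delta^m=\hat\beta^m-\beta^0$ and $d_m=x\Delta^m+\hat g^m-g^0$. Lemmas 5.1–5.5 apply to the criterion $(n/m)M_m$ and the first $m$ observations, with $C_0/4$ in place of $C_0$. We work on the intersection of the resulting events over $n_0\le m\le n$, which has probability at least $1-Cp^{-3}$.

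On this event $\|\Delta^m_{S^c}\|_1\le Cs_*\lambda$ for all $m$. By convexity and (13), it suffices to show that
$$\sum_{m=n_0}^{n-1}\|\tilde x\Delta^m\|^2\le Cns_*\lambda^2.\tag{14}$$
If $s_*L\ell\le n$, this follows from Lemma 5.1(b). Suppose therefore that $s_*L\ell>n$. Then $1/L\le2s_*L/n$. With $U_m=M_m(\beta^0,g^0)-\min M_m\ge0$, Lemma 5.1(c) gives
$$U_m+\|d_m\|_{n_0}^2+\mu^2J^2(\hat g^m-g^0)\le Cs_*\lambda^2,\tag{15}$$
where $\|\cdot\|_{n_0}$ is the empirical norm of the first $n_0$ observations.

*Step 1: evaluation at a new point.* For a point $\omega=(x,z)$ with $\|x\|_\infty\le K$, let $v^\omega=v[x^T,k_z]$. By (8) and (9),
$$\|v^\omega\|\le C\sqrt{s_*},\qquad|f(\omega)|\le|\langle v^\omega,f\rangle|+C\Omega(f).$$
Call $\omega$ *regular* if $\mathcal T_2(v^\omega)$ holds for the first $n_0$ observations. At regular points,
$$f(\omega)^2\le C\{s_*\|f\|_{n_0}^2+\Omega^2(f)\}\quad\text{for all }f.\tag{16}$$
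At every point, (16) holds with an extra factor $\ell$, by the Cauchy–Schwarz inequality and $\mathcal T_1$.

By Lemma 5.4 and Fubini's theorem, the irregular points have expected $Q$-measure at most $Cp^{-4}$. Hence, except with probability $Cp^{-2}$, their measure is at most $p^{-2}$ and all points $\omega_i=(x_i,z_i)$ with $i>n_0$ are regular. Assume this from now on.

*Step 2: stability.* On $[-p\lambda,p\lambda]$, the function $\rho_\lambda(t)-\lambda|t|$ has second derivative $\lambda/\{2L(|t|+\lambda/p)\}$. For $t,t'$ in this interval and $\xi\in\partial\rho_\lambda(t)$,
$$\rho_\lambda(t')-\rho_\lambda(t)-\xi(t'-t)\ge\frac{\lambda(t'-t)^2}{4L(|t|+|t'|+\lambda/p)} .$$
The coordinates in $S^c$ of $\hat\beta^m$ and $\hat\beta^{m+1}$ lie in this interval, because $Cs_*\le p$. Sum over these coordinates and apply the Cauchy–Schwarz inequality. With $\delta=d_{m+1}-d_m$, optimality of $(\hat\beta^m,\hat g^m)$ gives
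$$M_m(\hat\beta^{m+1},\hat g^{m+1})-\min M_m\ge\tfrac12\|\delta\|_{n_0}^2+\mu^2J^2(\hat g^{m+1}-\hat g^m)+\frac{\|(\Delta^{m+1}-\Delta^m)_{S^c}\|_1^2}{Cs_*L}.$$
We have $\mu^{-2}\le n/L\le2s_*L$. So by (16) the right side is at least $\delta(\omega_{m+1})^2/(n\varepsilon)$, where $\varepsilon=Cs_*L/n$.

Put $a_m=d_m(\omega_{m+1})$. It follows that
$$n(\min M_{m+1}-\min M_m)\ge\min_t\Big\{\frac{t^2}\varepsilon+(e_{m+1}-a_m-t)^2\Big\}=\frac{(e_{m+1}-a_m)^2}{1+\varepsilon}.$$

*Step 3: telescoping.* Subtract $e_{m+1}^2$ from both sides. The left side becomes $n(U_m-U_{m+1})$. Summing over $n_0\le m<n$ and using $U_n\ge0$,
$$\sum_ma_m^2\le2\sum_ma_me_{m+1}+\varepsilon\sum_me_{m+1}^2+(1+\varepsilon)nU_{n_0}.$$
The number $a_m$ depends only on the first $m$ observations and $\omega_{m+1}$. So Condition 2.1 gives $\mathbb E\exp\{\sum_m(a_me_{m+1}/2-a_m^2/8)\}\le1$. Except with probability $e^{-2L}$, therefore,
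$$2\sum_ma_me_{m+1}\le\tfrac12\sum_ma_m^2+8L .$$
By (12), $\sum_ie_i^2\le Cn$ except with probability $e^{-2L}$. Together with (15), these bounds give $\sum_ma_m^2\le Cns_*\lambda^2$.

*Step 4: passing to $L_2(Q)$.* Let $b=Cs_*\lambda^2n/L$ with $C$ large. By (15), (16) and the bound on $\Delta^m_{S^c}$, we have $d_m^2\le b$ at regular points and $d_m^2\le C\ell b$ everywhere. Thus
$$\|d_m\|^2\le Q(d_m^2\wedge b)+C\ell bp^{-2}\le Q(d_m^2\wedge b)+Cs_*\lambda^2 .$$
Since $e^{-t}\le1-t/2$ on $[0,1]$, the variable
$$\exp\Big\{b^{-1}\sum_m\big(\tfrac12Q(d_m^2\wedge b)-a_m^2\wedge b\big)\Big\}$$
has expectation at most one. So, except with probability $e^{-2L}$,
$$\sum_mQ(d_m^2\wedge b)\le2\sum_ma_m^2+4bL\le Cns_*\lambda^2 .$$
As $\|\tilde x\Delta^m\|\le\|d_m\|$, this proves (14). ∎

### 5.7 The lower bound for the Lasso penalty

*Proof of Theorem 3.3(ii).* The design below contains rare rows, some of which are absent from the sample. The Lasso gains slightly by taking large values on the absent rows, and this forces a large error on $S$.

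Throughout, $n$ is large. Put $\kappa=sL\ell/n$, so that $\kappa\to\infty$ and $\kappa\le\ell\asymp\log n$. Let $N=\lceil n^{1/20}\rceil$ and $d=L/20$, and define $\pi$ by $N(1-\pi)^n=d$. Then
$$\pi\asymp(\log n)/n,\qquad s\pi d\asymp\kappa,\qquad s\ge n^{0.9}.$$
Set $\theta=1$ if $\lambda\ge n^{-1/3}$ and $\theta=0$ otherwise. Let $\beta_j^0=n$ for $j\in S$.

*Step 1: two fixed objects.* Kashin's theorem (Kashin, 1977) gives a subspace of $\mathbb R^s$ of dimension $\lfloor s/2\rfloor$ on which $\|\cdot\|_1\ge c\sqrt s\|\cdot\|_2$. Intersecting it with $\mathbf 1^\perp$, we obtain an $s\times N$ matrix $U$ with
$$U^TU=I,\qquad U^T\mathbf 1=0,\qquad\|Ua\|_1\ge c\sqrt s\|a\|_2\quad\text{for all }a.$$

There are also vectors $\varphi_j\in\{\pm1\}^N$, $j\in S^c$, with the following property. For every $D\subset\{1,\dots,N\}$ with $|D|\le2d$, the set $I_D=\{j:\varphi_j=1\text{ on }D\}$ has at least $n^{7/4}$ elements. Moreover, the entries outside $D$ of the mean of $\varphi_j$ over $I_D$ are at most $n^{-3/4}$ in absolute value.

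To see this, take independent random signs. Then $\mathbb E|I_D|\ge2^{-2d}p/2\ge n^{1.8}$. By the inequalities of Chernoff and Hoeffding, the property fails with probability at most $CN2^N\exp(-n^{1/4}/2)<1$.

*Step 2: the design.* For $\beta\in\mathbb R^p$, viewing $\beta_S$ as an element of $\mathbb R^s$, define the linear forms
$$t=\sum_{j\notin S}\beta_j,\qquad a=\sum_{j\notin S}\beta_j\varphi_j,\qquad w=\beta_S+\frac{2t}s\mathbf 1+\sqrt\pi\,Ua,$$
$$m=\mathbf 1^T\beta_S+t+N^{-2}\mathbf 1^Ta=\mathbf 1^Tw-t+N^{-2}\mathbf 1^Ta .$$
We specify the random row $x$ through the form $x\beta$.

- With probability $\pi$ for each $k\le N$, the row is *atom $k$*, and $x\beta=a_k$.
- With probability $1/s$, the row is *special*, and $x\beta=m$.
- Otherwise the row is *generic*, and $x\beta=\xi^Tw+\theta\eta^T\beta_{S^c}$, where $\xi$ and $\eta$ consist of independent signs.

A generic row is replaced by zero if $\|U^T\xi\|_\infty>n^{1/4}$, which has probability at most $2Ne^{-\sqrt n/2}$. All entries are then bounded by $4$. Finally, multiply the row by an independent sign and take $z$ constant, so that $\tilde x=x$. This sign can be absorbed in the Gaussian error, and we ignore it below.

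By the fourth moment bound for sums of signs, the truncation changes second moments by a factor $1-o(1)$. Hence
$$\|x\beta\|^2\ge\pi\|a\|_2^2+m^2/s+\tfrac12\big(\|w\|_2^2+\theta\|\beta_{S^c}\|_2^2\big).$$
Since $s\pi N^3\ge1$, the second formula for $m$ gives $|t|/\sqrt s\le\|w\|_2+|m|/\sqrt s+\sqrt\pi\|a\|_2$. The definition of $w$ then gives $\|\beta_S\|_2\le C\|x\beta\|$. This is Condition 2.3. For $\theta=1$, it also yields $\|\beta\|_2\le C\|x\beta\|$.

*Step 3: the sample.* Let $\hat\pi_k$ and $\hat\nu$ be the sample frequencies of atom $k$ and of the special row. Let $D=\{k:\hat\pi_k=0\}$. Then $\mathbb E|D|=d$, and $\operatorname{Var}|D|\le d$ by negative correlation. The expected number of non-generic rows is $o(N^2)$. So, with probability tending to one:

- $d/2\le|D|\le2d$ and $s\hat\nu=1+o(1)$;
- at least $n/2$ rows are generic, and none is truncated;
- the absolute errors in the non-generic rows sum to at most $N^2$.

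Let $\Gamma=(\Gamma_1,\Gamma_2)$ collect the signs $(\xi^T,\eta^T)$ of the $n'$ generic rows. The deviation inequality of Liaw et al. (2017), applied to the $\ell_1$-ball, states that with probability at least $1-e^{-L}$,
$$\big|\|\Gamma b\|_2-\sqrt{n'}\|b\|_2\big|\le C\sqrt L\|b\|_1\quad\text{for all }b\in\mathbb R^p.$$
In particular,
$$\|b\|_2\le C\big(\|\Gamma b\|_n+\lambda_0\|b\|_1\big).\tag{17}$$

Regress the errors of the generic rows on $\Gamma_1$, with coefficient $w^*$ and residual $E^\perp$. Since $\sqrt s\lambda_0\to0$, (17) gives $\|w^*\|_2\le C\|\Gamma_1w^*\|_n=O_P(\sqrt{s/n})$. Thus $\|w^*\|_2=o_P(\sqrt s\lambda)$. Also $\|\Gamma_2^TE^\perp\|_\infty/n\le C\lambda_0$ with probability tending to one. All statements below hold with probability tending to one, uniformly over the minimisers.

*Step 4: the criterion.* Evaluate $t,a,w,m$ at $\Delta=\beta-\beta^0$. Put
$$R=\frac\lambda{2\hat\nu}\sim\frac{s\lambda}2,\qquad G=\|\Gamma_1(w-w^*)+\theta\Gamma_2\Delta_{S^c}\|_n .$$
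We have $\|\beta\|_1-\|\beta^0\|_1\ge\mathbf 1^T\Delta_S+\|\Delta_{S^c}\|_1$, with equality if $\|\Delta_S\|_\infty\le n$. Expand the squares and drop terms free of $\Delta$. The criterion (1) is then at least $\Phi(\Delta)+\mathrm{err}(\Delta)$, with equality in the same case, where
$$\Phi(\Delta)=G^2+\sum_k\hat\pi_ka_k^2+\hat\nu(m+R)^2+\lambda(\|\Delta_{S^c}\|_1-t)-\lambda N^{-2}\mathbf 1^Ta .$$
The remainder consists of the noise in the non-generic rows and the term involving $\Gamma_2^TE^\perp$. It satisfies
$$|\mathrm{err}(\Delta)|\le C(N^2/n+\theta\lambda_0)\|\Delta\|_1\le\lambda N^{-3}\|\Delta\|_1 .$$
Put $V=\lambda R|D|N^{-2}$. Then $\mathrm{err}(\Delta)=o(V)$ whenever $\|\Delta\|_1=O(\sqrt\kappa s\lambda)$.

*Step 5: a competitor.* Spread the mass $t=R+\mathbf 1^Tw^*\sim R$ uniformly over $I_D$, and choose $\Delta_S$ so that $w=w^*$. Then $a_k=t$ on $D$ and $|a_k|\le tn^{-3/4}$ elsewhere, so $\mathbf 1^Ta\sim R|D|$. Also $\|\Delta_S\|_2=O(\sqrt{\kappa s}\lambda)$, which is at most $n$, and $\|\Delta\|_1=O(\sqrt\kappa s\lambda)$.

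Given the row types, $D$ is fixed and $\Gamma_2$ has independent entries. Hence $G^2=O_P(R^2n^{-7/4})$. Further,
$$\sum_k\hat\pi_ka_k^2\le t^2n^{-3/2},\qquad\hat\nu(m+R)^2=\hat\nu N^{-4}(\mathbf 1^Ta)^2=O(VdN^{-2}).$$
These three terms are $o(V)$, and the fourth term of $\Phi$ vanishes. So the competitor has criterion value $-V(1+o(1))$.

*Step 6: the minimisers.* Let $\Delta$ correspond to any minimiser. If $\|\Delta\|_1>\sqrt\kappa s\lambda$, there is nothing to prove. Otherwise $\Phi(\Delta)\le-V(1+o(1))$. As $\hat\pi_k\ge1/n$ outside $D$,
$$\sum_{k\notin D}\big(\hat\pi_ka_k^2-\lambda N^{-2}a_k\big)\ge-\frac{n\lambda^2}{4N^3}=-o(V),$$
where we used $n/(sdN)=O(\ell/N)$. Therefore
$$G^2+V/2\le\lambda N^{-2}\sum_{k\in D}a_k .$$
This gives $\|a\|_2\ge R\sqrt{|D|}/2$. Since $|a_k|\le\|\Delta\|_1$, it also gives $G^2=o(s\lambda^2)$.

Apply (17) to $b=(w-w^*,\theta\Delta_{S^c})$, and absorb the term $C\sqrt s\lambda_0\|w-w^*\|_2$ in the left side. We obtain
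$$\|w\|_1\le\|w^*\|_1+C\sqrt s\,(G+\lambda_0\|\Delta\|_1)=o(s\lambda)+o(\|\Delta\|_1).$$
Finally, by Step 1 and the definition of $w$,
$$c\sqrt{s\pi}\,\|a\|_2\le\|\sqrt\pi Ua\|_1\le\|w\|_1+\|\Delta_S\|_1+2|t|\le o(s\lambda)+3\|\Delta\|_1 .$$
The left side is at least a universal constant times $\sqrt{s\pi d}\,R\asymp\sqrt\kappa\,s\lambda$. This proves the claim. ∎
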